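# Simulating a Haar Rotation of a Fixed Number of Gradients to Polynomial Precision with $O(\log\log d)$ Random-Phase FFTs

Claude

*Autonomous unpublished manuscript*

## Abstract

A transform-domain gradient compressor is easiest to analyze when its transform is a uniformly random (Haar) rotation, and cheap to run when it is an FFT. We show that a very short chain of FFTs behaves like a Haar rotation on all coordinates jointly.

One round multiplies the $d$ complex coordinates by independent uniform phases and applies an FFT. On any $m\le d/2$ orthonormal vectors fixed in advance,

$$O\big(m\,(\log\log(d/\varepsilon)+\log(m/\delta))\big)$$

rounds can be coupled with a Haar unitary so that the outputs are within distance $\varepsilon$ with probability at least $1-\delta$. No permutations and no added noise are used. For fixed $m$ and $\delta$, precision $d^{-O(1)}$ therefore takes $O(\log\log d)$ rounds. Random signs in place of random phases need $\Omega(\log d)$ rounds for precision $1/d$.

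Consequently, for a fixed number of workers and polynomially many quantization levels, the complete messages of quantized FFT Top-$k$ are within any fixed total variation distance of their Haar counterparts after $O(\log\log d)$ rounds. The proof shows that, once the relative entropy per coordinate is small, a round nearly squares it. We do not settle whether a constant number of rounds suffices.

## 1 Introduction

Data-parallel training spends much of its time exchanging gradients. Wang et al. [1] reduce this cost by applying an FFT to each gradient, keeping the $k$ largest coefficients and quantizing them. Their convergence analysis assumes that the averaged compressed gradient has bounded relative error [1, Assumption 3.2], which they check by experiment. With a fixed transform, this error depends on how the gradients lie relative to the Fourier basis.

A Haar rotation removes that dependence. The law of the messages, and of the error, is then determined by the inner products between the gradients. Rotation-based compressors rely on this [3, 4]. Dense rotations are too slow, so implementations use a few rounds of random diagonal matrices and fast transforms [2, 3, 7].

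Recent work justifies this substitution for single coordinates and for blocks of fixed size [8, 9]. A Top-$k$ bitmap, an entropy-coded message or the index of a long codeword depends on all coordinates at once. For the whole vector, two Hadamard rounds are known to be insufficient [9].

This paper treats the whole vector, and several vectors at a time. Its contributions are:

- **A simulation theorem** (Theorem 3.6). On $m\le d/2$ vectors chosen before the phases, $O(m(\log\log(d/\varepsilon)+\log(m/\delta)))$ random-phase FFTs match a Haar unitary to precision $\varepsilon$, with failure probability at most $\delta$.
- **A transfer principle** (Theorem 4.1). For encoders with a bounded amount of decision boundary, including quantized Top-$k$, the workers' messages match the Haar messages in total variation. The relative error of the decoded average matches as well.
- **Lower bounds** (Proposition 3.1). Random signs need $\Omega(\log(1/\varepsilon))$ rounds. With uniform phases and $\varepsilon\le(16m)^{-2}$, at least $m/4$ rounds are needed.
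- **A quadratic entropy inequality** (Lemmas 3.4 and 3.5) for bounded densities concentrated on vectors without large entries in time or frequency. It is the source of the doubly logarithmic dependence on $d$.

## 2 Background and Motivation

Random phases in the time domain erase everything about a vector except its magnitudes in time. Random phases in the frequency domain erase everything except its magnitudes in frequency. A chain of random-phase FFTs alternates these two erasures. Two obstacles stand in the way of showing that it forgets its input quickly.

**Challenge I: a constant factor per round is too slow.** After blurring at a constant scale, a fixed unit vector has relative entropy of order $d$ with respect to the uniform law. Halving this in every round gives only an $O(\log d)$ bound. The contraction has to strengthen as the chain approaches uniformity.

**Challenge II: selection and quantization are discontinuous.** Adjacent ranks in a Top-$k$ selection are separated by gaps that are polynomially small in $d$. Reproducing a whole message by coupling therefore calls for polynomial precision. Halving a distance in every round again takes $\log d$ rounds.

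We address the second obstacle by working with entropy, which depends only logarithmically on the precision. We address the first with an identity: the generator of time-domain phase rotations, averaged over frequency-domain phases, acts on phase-invariant functions as a multiple of the full Laplacian. The fluctuation around this average is very small.

## 3 Methodology

### 3.1 The Compression Framework

Index the coordinates by a finite abelian group of order $d\ge2$, with characters $\chi_l$. Let $F_{jl}=d^{-1/2}\chi_l(j)$ be its unitary Fourier matrix. This covers the DFT of any length, multidimensional DFTs and the Walsh–Hadamard matrix. Let $\mathbb T$ be the group of diagonal unitary matrices, and put

$$U_t=FD_t\cdots FD_2\,FD_1,\qquad D_1,\dots,D_t\ \text{independent and uniform on }\mathbb T .$$

The workers share $U_t$. Each worker does the following.

1. Pack a real gradient of length $2d$ into $v\in\mathbb C^d$.
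2. Compute $y=U_tv/\|v\|$.
3. Encode $y$, for example by keeping and quantizing its $k$ largest coordinates.
4. Send the result together with $\|v\|$.

The receiver decodes, rescales and applies $U_t^*$. Apart from the normalization, this is the pipeline of [1] with $U_t$ in place of one FFT.

For $1\le m\le d/2$, let

$$M=\{Y\in\mathbb C^{d\times m}:Y^*Y=I\},$$

with its unitarily invariant probability measure $\sigma$. Matrix norms are Frobenius norms. The letter $C$ denotes absolute constants that may change from line to line.

We say that $U_t$ **$(\varepsilon,\delta)$-simulates a Haar rotation on $X\in M$** if $U_tX$ can be coupled with $V\sim\sigma$ so that

$$\Pr(\|U_tX-V\|>\varepsilon)\le\delta .$$

### 3.2 Sensitivity Analysis

We first examine the roles of the phase resolution and of the number of vectors.

**Proposition 3.1.** *Let $0<\varepsilon,\delta\le1/2$.*

1. *If the diagonal entries come from an alphabet of size $b\ge2$, then $(\varepsilon,\delta)$-simulation on one vector requires $t\ge(1-1/d)\log_b(1/\varepsilon)$. The same bound, with $b=2$, holds for randomized Hadamard transforms and the sphere of $\mathbb R^d$.*
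2. *Rounding every phase to the nearest $b$-th root of unity moves $U_tX$ by at most $\pi t\sqrt m/b$.*
3. *If $\varepsilon\le(16m)^{-2}$, then $(\varepsilon,\delta)$-simulation on $X\in M$ requires $t\ge m/4$.*

*Proof.* On a unit sphere of dimension $n$, a cap of Euclidean radius $\varepsilon\le1$ has measure at most $\varepsilon^n/2$.

(1) There are at most $b^{td}$ outputs, and the sphere has dimension at least $d-1$. Hence $1/2\le b^{td}\varepsilon^{d-1}/2$.

(2) Each diagonal factor moves by at most $\pi/b$ in operator norm, and $\|X\|=\sqrt m$.

(3) Assume $t\le m$. Apply (2) with $b=\lceil\pi m^{3/2}/\varepsilon\rceil\le\varepsilon^{-2}$. With probability at least $1/2$, the matrix $V$ then lies within $2\varepsilon$ of one of $b^{td}$ fixed matrices. Given the earlier columns, each column of $V$ is uniform on a sphere of dimension at least $d$. Thus $1/2\le b^{td}(4\varepsilon)^{dm}$, which gives

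$$\varepsilon^{-2t}\ge b^t\ge\tfrac12(4\varepsilon)^{-m}\ge\varepsilon^{-m/2}.\qquad\square$$

By part (2), phases with $O(\log(tm/\varepsilon))$ bits can replace continuous phases at the price of doubling $\varepsilon$.

### 3.3 Convergence Analysis

All integrals and densities are with respect to $\sigma$. Write $\operatorname{Ent}(f)=\int f\log f$. With $D$ uniform on $\mathbb T$, define

$$Af(Y)=\mathbb E f(DY),\qquad Bf(Y)=\mathbb E f(FDF^*Y),\qquad Rf(Y)=f(F^*Y).$$

One round sends a density $f$ to $RAf=BRf$. In particular, the resulting density is fixed by $B$.

Give the skew-Hermitian matrices $\mathfrak u(d)$ the inner product $\operatorname{Re}\operatorname{tr}(a^*b)$ and an orthonormal basis $(e_i)$. For a smooth real function $\psi$ on $M$, set

$$\partial_a\psi(Y)=\frac{d}{ds}\psi(e^{sa}Y)\Big|_{s=0},\qquad \nabla\psi=\sum_i(\partial_{e_i}\psi)\,e_i,$$

$$\Delta=\sum_i\partial_{e_i}^2,\qquad N(\psi)^2=\sum_{i,k}(\partial_{e_i}\partial_{e_k}\psi)^2 .$$

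These do not depend on the basis. The operator $\Delta$ is symmetric and elliptic on the compact connected manifold $M$, and it commutes with the unitary action. Hence the heat semigroup $H_s=e^{s\Delta}$ commutes with $A$, $B$ and $R$. For $s>0$ it maps probability measures to smooth positive densities. The heat flow appears only in the proof.

Put $L=400\log d$. Call $Y\in M$ **flat** if $|Y_{jr}|^2\le L/d$ for all $j,r$. Hoeffding's inequality, applied to real and imaginary parts, gives

$$\Pr\Big(\Big|\sum_i\zeta_i\Big|>u\Big)\le4\exp\Big(-\frac{u^2}{4\sum_i c_i^2}\Big)\tag{1}$$

for independent centered complex variables with $|\zeta_i|\le c_i$. A union bound then shows that, for every $Y\in M$,

$$\Pr(FDY\text{ is not flat})\le4d^{-98}.\tag{2}$$

The same holds with $F^*$ in place of $F$.

The next three lemmas are proved in the appendix. The first gives a fixed rate of contraction.

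**Lemma 3.2.** *Let $\lambda=1-1/(104m)$. Every smooth positive density satisfies $\operatorname{Ent}(ABf)\le\lambda\operatorname{Ent}(f)$.*

The second turns a bound on $\int q\,\Delta\psi$ into a bound on entropy.

**Lemma 3.3.** *Let $q_r=H_r\nu$ for a probability measure $\nu$. Suppose that, for every $r>0$,*

$$\Big(\int q_r\,\Delta\log q_r\Big)^2\le S^2\int q_r\,N(\log q_r)^2 .\tag{3}$$

*Then $\operatorname{Ent}(q_s)\le\frac12S^2(1+\log(1/s))$ for $0<s\le1$. Condition (3) always holds with $S^2=2dm$.*

The third is the main estimate.

**Lemma 3.4.** *Let $f=Bf$ be a smooth positive density with $f\le e^K$, where $K\ge1$. Suppose that, for $Y\sim f$, both $Y$ and $F^*Y$ are flat with probability at least $1-d^{-3}$. Put $q=Af$. Then every smooth $\mathbb T$-invariant function $\psi$ satisfies*

$$\Big(\int q\,\Delta\psi\Big)^2\le Cm^5L^2\,\frac{K^2}{d}\int q\,N(\psi)^2 .$$

Fix $X\in M$. Let $X_r$ have law $H_r\delta_X$, independently of the phases, and let $\mu_{t,r}$ be the density of $U_tX_r$. Then

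$$\mu_{t+1,r+s}=RH_sA\,\mu_{t,r}.$$

For $t\ge2$ and $Y\sim\mu_{t,r}$, apply (2) to the last two rounds. It shows that $Y$ and $F^*Y$ are both flat except with probability $8d^{-98}$.

**Lemma 3.5 (squaring step).** *There is an absolute constant $C_1\ge1$ with the following property. Let $t\ge2$, $r>0$, $K\ge1$ and $0<s\le1$. Let $g=Bg$ be a density with $g\le2e^K$ and $g\le2\mu_{t,r}$. Then*

$$\operatorname{Ent}(RH_sAg)\le\Lambda\,\frac{K^2}{d},\qquad \Lambda=C_1m^5L^2\big(1+\log(1/s)\big).$$

*Proof.* For each $u>0$, the density $H_ug$ is smooth, positive and fixed by $B$. It is at most $e^{2K}$ and at most $2\mu_{t,r+u}$. Lemma 3.4 therefore applies to it, with $2K$ in place of $K$.

Take $\psi=\log q_u$, where $q_u=AH_ug=H_uAg$. This gives (3) with $S^2=Cm^5L^2K^2/d$. Apply Lemma 3.3, and note that $R$ preserves entropy. $\square$

**Theorem 3.6.** *There is an absolute constant $C$ such that the following holds. Let $1\le m\le d/2$, $X\in M$ and $0<\varepsilon,\delta\le1/2$. If*

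$$t\ge Cm\big(\log\log(d/\varepsilon)+\log(m/\delta)\big),$$

*then $U_t$ $(\varepsilon,\delta)$-simulates a Haar rotation on $X$.*

*Proof.* Put $s=\delta\varepsilon^2/(4d^2m)$, take $\Lambda$ from Lemma 3.5, and set $\Theta=16\Lambda/\delta\ge32$. Then

$$\log\Theta\le C\big(\log\log(d/\varepsilon)+\log(m/\delta)\big).$$

*Reduction to total variation.* It suffices to find $t\le Cm\log\Theta$ and $0<r\le ds$ such that

$$d_{\rm TV}(\mu_{t,r},\sigma)\le\delta/2 .\tag{4}$$

Indeed, further rounds preserve $\sigma$, so (4) persists for larger $t$. Since $\sum_ie_i^2=-dI$, we have $\mathbb EX_r=e^{-dr}X$. Hence

$$\mathbb E\|U_tX_r-U_tX\|^2=2m(1-e^{-dr})\le\delta\varepsilon^2/2 .$$

Markov's inequality and a maximal coupling in (4) then give the theorem.

*Initial rounds.* Lemma 3.3 gives $\operatorname{Ent}(\mu_{0,s})\le dm(1+\log(1/s))\le d\Theta$. Two rounds act on densities as $R(AB)R$. By Lemma 3.2, there is an even $t_0$ with $2\le t_0\le Cm\log\Theta$ and

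$$\operatorname{Ent}(\mu_{t_0,s})\le d\,\Theta^{-26}.$$

If $d<\Theta^{24}$, this is at most $\Theta^{-2}$, and Pinsker's inequality proves (4). From now on assume $d\ge\Theta^{24}$.

*Squaring rounds.* Define

$$\eta_0=\Theta^{-4},\qquad \eta_{i+1}=\max\{\eta_i^{5/4},\,d^{-3/4}\},\qquad \delta_i=\eta_i^{1/4}.$$

Let $J$ be the first index with $\eta_J=d^{-3/4}$. Then $J\le1+\log_{5/4}\log d$. In particular $J+2\le d$, and $J\le C\log\Theta$ because $\Theta\ge\log d$.

We have $\delta_i\le2^{-i}/\Theta$ for $i<J$, and $\delta_J\le1/\Theta$. Thus $\sum_{i\le J}\delta_i\le3/\Theta\le\delta/4$. Put

$$\omega_i=\prod_{j<i}(1-\delta_j),$$

so that $\omega_i\ge1-\delta/4$ for $i\le J+1$.

We construct densities $f_0,\dots,f_{J+1}$, each fixed by $B$, such that

$$\omega_if_i\le\mu_{t_0+i,\,(i+1)s}\quad(i\le J+1),\qquad \operatorname{Ent}(f_i)+1\le d\eta_i\quad(i\le J).\tag{5}$$

The choice $f_0=\mu_{t_0,s}$ satisfies both conditions.

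Given $f_i$ with $i\le J$, put $K_i=d\eta_i^{3/4}\ge1$. Since $\int f_i\log_+f_i\le\operatorname{Ent}(f_i)+1$, the set $\{f_i>e^{K_i}\}$ has $f_i$-mass at most $\delta_i$. Let $g_i$ be the restriction of $f_i$ to the complement of this set, normalized to be a density.

The set is invariant under $F\mathbb TF^*$, so $Bg_i=g_i$. Also $g_i\le2e^{K_i}$ and $\omega_{i+1}g_i\le\mu_{t_0+i,(i+1)s}$. Define $f_{i+1}=RH_sAg_i$. It is fixed by $B$ and satisfies the first condition of (5). Lemma 3.5 gives

$$\operatorname{Ent}(f_{i+1})\le\Lambda d\,\eta_i^{3/2}\le\tfrac12d\,\eta_i^{5/4}.\tag{6}$$

Since $1\le\frac12d^{1/4}\le\frac12d\eta_{i+1}$, the second condition follows too.

At $i=J$, the first inequality in (6) gives

$$\operatorname{Ent}(f_{J+1})\le\Lambda d^{-1/8}\le\Lambda\Theta^{-3}\le\delta^2/8 .$$

By Pinsker's inequality, $f_{J+1}$ is within $\delta/4$ of $\sigma$ in total variation. By (5), it is within $\delta/4$ of $\mu_{t_0+J+1,(J+2)s}$. This proves (4). $\square$

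## 4 Evaluation

The evaluation is analytical. We derive what Theorem 3.6 guarantees for a compressor and compare it with earlier guarantees.

### 4.1 Implications for Compressed Gradients

An encoder $\mathcal E$ is a measurable map from the unit sphere of $\mathbb C^d$ to a finite set. It has **boundary constant** $\Gamma\ge2$ if, for every $\varepsilon>0$, a uniform point lies within $\varepsilon$ of a differently encoded point with probability at most $\Gamma\varepsilon$.

Let $v_1,\dots,v_p$ be nonzero gradients with mean $\bar v$, and let $\mathcal D$ be any decoder with values in $\mathbb C^d$. For a unitary $U$, the messages are

$$M_i(U)=\mathcal E(Uv_i/\|v_i\|).$$

When $\bar v\ne0$, the relative error of the decoded average is

$$\alpha(U)=\frac1{\|\bar v\|}\Big\|\frac1p\sum_i\|v_i\|\,U^*\mathcal D(M_i(U))-\bar v\Big\| .$$

This is the quantity that [1, Assumption 3.2] requires to be bounded.

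**Theorem 4.1.** *Let $v_1,\dots,v_p$ be fixed nonzero vectors spanning a complex subspace of dimension $m\le d/2$. Let $\mathcal E$ have boundary constant $\Gamma$, and let $0<\delta\le1/2$. If*

$$t\ge Cm\big(\log\log(d\Gamma)+\log(p/\delta)\big),$$

*then $U_t$ can be coupled with a Haar unitary $U$ so that both of the following hold together with probability at least $1-\delta$:*

- *$M_i(U_t)=M_i(U)$ for every worker $i$;*
- *$|\alpha(U_t)-\alpha(U)|\le\delta$, provided $\bar v\ne0$.*

*In particular, the two joint laws of the messages are within total variation distance $\delta$.*

*Proof.* Let the columns of $X$ be an orthonormal basis of the span. Apply Theorem 3.6 with precision $\varepsilon=\delta/(2p\Gamma)$ and failure probability $\delta/2$. Given $V$, draw $U$ from Haar measure conditioned on $UX=V$.

When the coupling succeeds, $\|U_tv-Uv\|\le\varepsilon\|v\|$ for every $v$ in the span. Each $Uv_i/\|v_i\|$ is uniform. So, outside a further event of probability at most $p\Gamma\varepsilon=\delta/2$, all the messages agree.

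Multiply the vector inside the norm defining $\alpha$ by the corresponding unitary. When the messages agree, the two resulting vectors differ only by $U_t\bar v-U\bar v$. Hence the two values of $\alpha$ differ by at most $\varepsilon$. $\square$

The comparison is unaffected by cancellation in $\bar v$. It does not assert that $\alpha(U)$ is small. It reduces that question to the Haar model, where the law of $\alpha$ depends on the gradients only through their Gram matrix.

**Quantized Top-$k$.** Suppose the encoder reports the positions of the $k$ largest moduli. It also reports the corresponding real and imaginary parts through a fixed scalar quantizer with $b\ge1$ thresholds. The range-based floats of [1], with their range fixed, are such a quantizer. Then we may take $\Gamma=6bd^3$.

To see this, let $y$ be uniform. Each of its $2d$ real coordinates has density at most $\sqrt d$. Some coordinate therefore lies within $\varepsilon$ of a threshold with probability at most $4bd^{3/2}\varepsilon$.

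Given $w=|y_j|^2+|y_l|^2$, the difference $|y_j|^2-|y_l|^2$ is uniform on $[-w,w]$. Its density is thus at most $\mathbb E[1/(2w)]=(d-1)/2$. Moving $y$ by $\varepsilon$ changes the difference by at most $4\varepsilon$. So the order of the moduli can change with probability at most $2d^3\varepsilon$.

Consequently, for fixed $p$ and $\delta$ and for $b\le d^{O(1)}$, $O(\log\log d)$ rounds suffice at every value of $k$.

**Vector quantizers.** Nearest-codeword encoding with $b\ge2$ distinct codewords has at most $b^2/2$ separating hyperplanes. The same density bound gives $\Gamma=b^2\sqrt d$.

### 4.2 Algorithm Comparisons

The table concerns one arbitrary input vector and a fixed failure probability.

| Transform | Rounds | What matches the Haar model |
|---|---|---|
| Signs and Hadamard [8] | 2 | Each coordinate, to error $O(d^{-1/2})$ |
| Signs and Hadamard [8] | 3 | Expected error of a fixed bounded block codebook, asymptotically |
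| Signs and Hadamard (Proposition 3.1) | $\Omega(\log d)$ necessary | Whole vector, to precision $1/d$ |
| Parallel Kac walk [11] | $O(\log d)$ | Whole vector, in total variation |
| Phases and FFT (Theorem 3.6) | $O(\log\log d)$ | Whole vector, to precision $d^{-O(1)}$ |

A round of the parallel Kac walk uses a fresh random matching and costs $O(d)$ operations. For one vector, its total operation count is therefore below our bound. Theorem 3.6 is a statement about the FFT pipeline itself, which uses only a fixed transform and coordinatewise multiplication. Its constant is large and has not been optimized.

## 5 Related Work

*Structured rotations.* Random signs followed by a Hadamard transform were used for dimension reduction by Ailon and Chazelle [5]. Random phases followed by an FFT appear in Rokhlin and Tygert [6]. Andoni et al. [7] use three Hadamard rounds as a heuristic replacement for a random rotation, and gradient compressors make similar replacements [2, 3, 4].

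The closest analyses are those of Ben-Basat et al. [8] and Zilca and Mendelson [9]. Both establish Gaussian behavior of single coordinates after two rounds. The first also treats blocks of fixed size, and the second shows that two rounds fail for the whole vector. Feng et al. [10] obtain mean squared error guarantees from one round and a dithered scalar quantizer. Nakata et al. [14] show that alternating random diagonal unitaries in two Fourier-related bases matches Haar moments of low order.

*Mixing and entropy.* Wasserstein contraction for Kac's walk was proved by Oliveira [13]. Its total variation mixing time on the sphere was found by Pillai and Smith [12], and the parallel version is due to Lu et al. [11].

Two general ideas in our proof come from earlier work. The passage from Lipschitz contraction to entropy contraction in Lemma 3.2 is the principle of Caputo, Münch and Salez [15]. Lemma 3.3 adapts the entropy–Stein–information argument of Ledoux, Nourdin and Peccati [16]. We prove the versions needed here. The ingredients specific to this paper are the contraction estimate for the two phase groups, Lemma 3.4, and the iteration built on them.

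## 6 Conclusion

On a fixed number of vectors and with a fixed failure probability, $O(\log\log d)$ random-phase FFTs reproduce a Haar rotation to any inverse-polynomial precision. They also reproduce the full messages of quantized FFT Top-$k$ in total variation. Fine phases are essential for this precision, since random signs need exponentially more rounds.

Our results do not show that a constant number of rounds suffices. They do not give total variation convergence of the unquantized output, and they do not cover inputs chosen after the phases are known.

## References

[1] L. Wang, W. Wu, J. Zhang, H. Liu, G. Bosilca, M. Herlihy and R. Fonseca. FFT-based gradient sparsification for the distributed training of deep neural networks. HPDC, 2020. arXiv:1811.08596.

[2] A. T. Suresh, F. X. Yu, S. Kumar and H. B. McMahan. Distributed mean estimation with limited communication. ICML, 2017.

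[3] S. Vargaftik et al. DRIVE: One-bit distributed mean estimation. NeurIPS, 2021.

[4] S. Vargaftik et al. EDEN: Communication-efficient and robust distributed mean estimation for federated learning. ICML, 2022.

[5] N. Ailon and B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. SIAM J. Comput., 2009.

[6] V. Rokhlin and M. Tygert. A fast randomized algorithm for overdetermined linear least-squares regression. PNAS, 2008.

[7] A. Andoni, P. Indyk, T. Laarhoven, I. Razenshteyn and L. Schmidt. Practical and optimal LSH for angular distance. NeurIPS, 2015.

[8] R. Ben-Basat, W. Kuszmaul, M. Mitzenmacher, A. Portnoy and S. Vargaftik. Quantizing with randomized Hadamard transforms: Efficient heuristic now proven. arXiv:2605.06014, 2026.

[9] T. Zilca and G. Mendelson. Approximating uniform random rotations by two-stage structured Hadamard rotations in high dimensions. arXiv:2604.23418, 2026.

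[10] Y. Feng, P. Indyk, M. Kapralov, D. Krachun and B. Prokhorov. DASHQuant: Provable quantization with a single randomized Hadamard transform. arXiv:2605.13810, 2026.

[11] C. Lu, M. Qin, F. Song, P. Yao and M. Zhao. Quantum pseudorandom scramblers. TCC, 2024.

[12] N. S. Pillai and A. Smith. Kac's walk on $n$-sphere mixes in $n\log n$ steps. Ann. Appl. Probab., 2017.

[13] R. I. Oliveira. On the convergence to equilibrium of Kac's random walk on matrices. Ann. Appl. Probab., 2009.

[14] Y. Nakata, C. Hirche, M. Koashi and A. Winter. Efficient quantum pseudorandomness with nearly time-independent Hamiltonian dynamics. Phys. Rev. X, 2017.

[15] P. Caputo, F. Münch and J. Salez. Entropy and curvature: Beyond the Peres–Tetali conjecture. arXiv preprint, 2024.

[16] M. Ledoux, I. Nourdin and G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. Geom. Funct. Anal., 2015.

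[17] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[18] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[19] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

## Appendix

For $Y\in M$, let $\mathfrak h_Y$ be the orthogonal complement of $\{a\in\mathfrak u(d):aY=0\}$. It has dimension $2dm-m^2$. The projection onto it is

$$\pi_Ya=a-(I-YY^*)\,a\,(I-YY^*),$$

and it satisfies $\|\pi_Ya\|^2\le2\|aY\|^2$. Every gradient $\nabla\psi(Y)$ belongs to $\mathfrak h_Y$. Write $\operatorname{Lip}(\psi)=\max\|\nabla\psi\|$.

### A. Proof of Lemma 3.2

**Step 1: $\operatorname{Lip}(BA\psi)\le\lambda\operatorname{Lip}(\psi)$ for smooth $\psi$.**

Put $g=A\psi$, so that $\operatorname{Lip}(g)\le\operatorname{Lip}(\psi)$. Fix $Y$ and let $a=\nabla Bg(Y)$. Since $Bg$ is invariant under $F\mathbb TF^*$, the matrix $\tilde a=F^*aF$ has zero diagonal.

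Let $W=F\operatorname{diag}(z)F^*$ with uniform phases $z$. Put $Y'=WY$ and $a'=WaW^*\in\mathfrak h_{Y'}$. Then

$$\|a\|^2=\partial_aBg(Y)=\mathbb E\langle\nabla g(Y'),a'\rangle .$$

Since $g$ is $\mathbb T$-invariant, $\nabla g$ is orthogonal to all diagonal matrices. We may therefore replace $a'$ by $a'-\pi_{Y'}\Xi$, where $\Xi$ is $\tau$ times the diagonal part of $a'$. We have

$$\|a'-\pi_{Y'}\Xi\|^2\le\|a\|^2-2\tau\sum_j|a'_{jj}|^2+2\tau^2\sum_{j,r}|a'_{jj}|^2|Y'_{jr}|^2 .\tag{7}$$

Here

$$a'_{jj}=\sum_{l\ne l'}F_{jl}\bar F_{jl'}\,\tilde a_{ll'}\,z_l\bar z_{l'},\qquad\text{so}\qquad \mathbb E|a'_{jj}|^2=\|a\|^2/d^2 .$$

Multiply the $z_l$ by independent random signs and condition on $z$. Then $a'_{jj}/i$ is a real quadratic polynomial $P$ in the signs, with second moment at most $2\|a\|^2/d^2$. Bonami's inequality for degree two, $\mathbb EP^4\le81(\mathbb EP^2)^2$ [18], gives $\mathbb E|a'_{jj}|^4\le324\|a\|^4/d^4$.

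The entry $Y'_{jr}$ is linear in $z$ and has second moment $1/d$, so $\mathbb E|Y'_{jr}|^4\le2/d^2$. By Cauchy–Schwarz,

$$\mathbb E\,|a'_{jj}|^2|Y'_{jr}|^2\le26\|a\|^2/d^3 .$$

With $\tau=d/(52m)$, the expectation of (7) is at most $(1-1/(52m))\|a\|^2\le\lambda^2\|a\|^2$. Hence $\|a\|^2\le\lambda\operatorname{Lip}(g)\|a\|$, as required.

**Step 2: entropy.**

Let $T=AB$, whose adjoint is $BA$. Fix $\kappa>\lambda$ and put

$$\Phi(f)=\operatorname{Ent}(Tf)-\kappa\operatorname{Ent}(f).$$

Given $f$, set $\varphi=BA\log Tf$, and let $\tilde f$ be the density proportional to $e^{\varphi/\kappa}$. Then

$$\Phi(f)=\int f\varphi-\kappa\operatorname{Ent}(f)\le\int\tilde f\varphi-\kappa\operatorname{Ent}(\tilde f)\le\Phi(\tilde f).$$

The first inequality is the Gibbs variational principle. The second follows from $\int T\tilde f\,\log Tf\le\operatorname{Ent}(T\tilde f)$.

Since $\|\nabla Tf\|\le T\|\nabla f\|\le\operatorname{Lip}(\log f)\,Tf$, Step 1 gives

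$$\operatorname{Lip}(\log\tilde f)\le(\lambda/\kappa)\operatorname{Lip}(\log f).$$

The iterates of $f\mapsto\tilde f$ therefore converge uniformly to $1$, while $\Phi$ does not decrease along them. Thus $\Phi(f)\le\Phi(1)=0$. Let $\kappa\downarrow\lambda$. $\square$

### B. Proof of Lemma 3.3

We first prove two pointwise bounds:

$$N(\psi)^2\ge\tfrac d4\|\nabla\psi\|^2,\qquad(\Delta\psi)^2\le2dm\,N(\psi)^2 .\tag{8}$$

Put $g=\nabla\psi(Y)$. The identities $\sum_ie_i^2=-dI$ and $\sum_ie_ige_i=-(\operatorname{tr}g)I$ give

$$4N(\psi)^2\ge\sum_{i,k}\big([\partial_{e_i},\partial_{e_k}]\psi\big)^2=\sum_k\|[e_k,g]\|^2=2d\|g\|^2-2|\operatorname{tr}g|^2 .$$

Since $g\in\mathfrak h_Y$, we have $|\operatorname{tr}g|^2=|\operatorname{tr}(YY^*g)|^2\le m\|g\|^2$. The first bound follows because $m\le d/2$.

For the second, choose the basis $(e_i)$ adapted to $\mathfrak h_Y$. If $e_iY=0$, then $\partial_{e_i}^2\psi(Y)=0$. At most $2dm$ terms of $\Delta\psi(Y)$ remain, and Cauchy–Schwarz applies. This also proves (3) with $S^2=2dm$.

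Now let

$$I(r)=\int q_r\|\nabla\log q_r\|^2=-\int q_r\,\Delta\log q_r .$$

Because $\Delta$ commutes with every $\partial_{e_i}$,

$$\tfrac12\Delta\|\nabla\psi\|^2-\langle\nabla\psi,\nabla\Delta\psi\rangle=N(\psi)^2 .$$

The standard formulas for the first two derivatives of entropy along a symmetric diffusion [17, Chapter 5] therefore read

$$\frac{d}{dr}\operatorname{Ent}(q_r)=-I(r),\qquad I'(r)=-2\int q_r\,N(\log q_r)^2 .$$

Condition (3) says that $I^2\le-S^2I'/2$. Hence $(1/I)'\ge2/S^2$ while $I>0$, which gives $I(r)\le S^2/(2r)$. By (8), also $I'\le-(d/2)I\le-I$. Since $q_r\to1$ uniformly as $r\to\infty$,

$$\operatorname{Ent}(q_s)=\int_s^\infty I(r)\,dr\le\frac{S^2}2\log\frac1s+I(1)\le\frac{S^2}2\Big(1+\log\frac1s\Big).\qquad\square$$

### C. Proof of Lemma 3.4

**Step 1: an exact identity.**

Let $E_{jk}$ denote the matrix units. Put

$$a_l=iFE_{ll}F^*,\qquad Z=\sum_l\partial_{a_l}^2\psi .$$

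The density $f$ is invariant under each flow $e^{sa_l}$, so $\int fZ=0$. Since $\psi$ is $\mathbb T$-invariant,

$$Z(DY)=\sum_l\partial^2_{D^*a_lD}\,\psi(Y)\qquad(D\in\mathbb T).\tag{9}$$

Orthogonality of characters gives

$$\sum_la_l\otimes a_l=-\frac1d\sum_{j+k=j'+k'}E_{jj'}\otimes E_{kk'} .$$

Averaging over conjugation by $D$ keeps exactly the terms with $\{j,k\}=\{j',k'\}$ as multisets. Since $\sum_ie_i\otimes e_i=-\sum_{j,k}E_{jk}\otimes E_{kj}$, the average equals

$$\frac1d\Big(\sum_ie_i\otimes e_i+(iI)\otimes(iI)-\sum_j(iE_{jj})\otimes(iE_{jj})\Big).$$

Derivatives along diagonal matrices annihilate $\psi$. Thus $AZ=\Delta\psi/d$. As $\Delta\psi$ is $\mathbb T$-invariant,

$$\int q\,\Delta\psi=\int f\,\Delta\psi=d\int f\,(AZ-Z).\tag{10}$$

**Step 2: a Euclidean Hessian.**

Extend $\psi$ to matrices of full column rank as $\psi(Y(Y^*Y)^{-1/2})$. Fix $Y\in M$. Let $\psi'$ be the differential of the extension at $Y$, and let $Q$ be its Hessian quadratic form. Then

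$$\psi'(Y)=0,\qquad \partial_a^2\psi(Y)=Q(aY)+\psi'(a^2Y).\tag{11}$$

For $v\in\mathbb C^{d\times m}$, put $\Sigma=(Y^*v+v^*Y)/2$. The normalization of $Y+sv$ is $Y+sY_1+s^2Y_2+O(s^3)$, where

$$Y_1=v-Y\Sigma,\qquad Y_2=-v\Sigma-\tfrac12Yv^*v+\tfrac32Y\Sigma^2 .$$

Here $\|Y_1\|\le\|v\|$ and $\|Y_2\|\le3\|v\|^2$. There is a unique $a\in\mathfrak h_Y$ with $aY=Y_1$. It depends real-linearly on $v$, and $\|a\|\le\sqrt2\|v\|$. It follows that $|\psi'(v)|\le\sqrt2\|\nabla\psi\|\|v\|$ and

$$Q(v)=\partial_a^2\psi(Y)+\psi'(2Y_2-a^2Y).$$

As a quadratic form in $v$, the first term has Hilbert–Schmidt norm at most $2N(\psi)$. The second has operator norm at most $C\|\nabla\psi\|$, on a space of real dimension $2dm$. By (8),

$$\|Q\|_{\rm HS}\le h,\qquad h=h(Y):=C\sqrt m\,N(\psi)(Y).$$

Splitting $Q$ into its Hermitian and complex-bilinear parts, we write

$$Q(v)=\operatorname{Re}\sum_{r,r'}\sum_{j,j'}\big(G^{rr'}_{jj'}\,\bar v_{jr}v_{j'r'}-\tilde G^{rr'}_{jj'}\,v_{jr}v_{j'r'}\big).$$

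Each $d\times d$ block $G^{rr'}$ or $\tilde G^{rr'}$ has norm at most $h$.

**Step 3: expansion along an orbit.**

Let $D_z=\operatorname{diag}(z)\in\mathbb T$. Since $\sum_la_l^2=-I$, equations (9) and (11) give

$$Z(D_zY)=\sum_lQ(D_z^*a_lD_zY),\qquad (D_z^*a_lD_zY)_{jr}=i\bar z_jF_{jl}\,(F^*D_zY)_{lr}.$$

Fix $r,r'$. Let $y,y'$ be these two columns of $Y$, and let $x,x'$ be the same columns of $F^*D_zY$. Write $G$ for the block under consideration. Up to an additive constant, $z\mapsto Z(D_zY)$ is the real part of a sum of $2m^2$ functions

$$W(z)=\sum_nu_n(z)\,c_n(z),$$

each of one of two types.

*Type I* comes from $G^{rr'}$. The term $n=0$ is constant in $z$ and is omitted. For $n\ne0$,

$$u_n=\sum_jG_{j,j+n}\,z_j\bar z_{j+n},\qquad c_n=\frac1d\sum_l\chi_l(n)\,\bar x_lx'_l=\frac1d\sum_k\bar y_ky'_{k+n}\,\bar z_kz_{k+n}.$$

*Type II* comes from $\tilde G^{rr'}$. For all $n$,

$$u_n=\sum_jG_{j,n-j}\,\bar z_j\bar z_{n-j},\qquad c_n=\frac1d\sum_l\chi_l(n)\,x_lx'_l=\frac1d\sum_ky_ky'_{n-k}\,z_kz_{n-k}.$$

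In both types, Cauchy–Schwarz gives $\|u(z)\|\le h\sqrt d$, and Parseval's identity gives $\|c(z)\|\le d^{-1/2}$. Hence

$$|W(z)|\le h .\tag{12}$$

For two phase vectors $z$ and $w$, Cauchy–Schwarz for each $n$ also gives

$$\|u(z)-u(w)\|\le2h\|z-w\| .\tag{13}$$

Suppose that $Y$, $F^*D_zY$ and $F^*D_wY$ are all flat. Replacing $z$ by $w$ moves each of $x,x'$ by at most $\sqrt{L/d}\,\|z-w\|$. By Parseval's identity,

$$\|c(z)-c(w)\|\le2Ld^{-3/2}\|z-w\| .\tag{14}$$

**Step 4: uniform phases.**

Assume that $Y$ is flat, fix one function $W$, and let $w$ have independent uniform phases. Distinct Laurent monomials in $w$ are orthonormal. Flatness gives

$$\sum_k|y_k|^2|y'_{n\pm k}|^2\le L/d\qquad\text{for every }n.\tag{15}$$

We need four estimates.

(a) Each monomial occurs at most twice in $u_n$. Thus $\mathbb E\|u(w)\|^2\le2h^2$.

(b) Each term of $W(w)$ contains two phases and two conjugate phases, and the two pairs of indices have equal sums. If one phase cancels a conjugate phase, the whole term is constant. Every nonconstant monomial occurs at most four times. By (15),

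$$\mathbb E|W-\mathbb EW|^2\le4h^2L/d^3 .$$

(c) The terms of $d\,c_n(w)$ correspond to the edges of a multigraph of degree at most two, with loops isolated. They split into three classes, each consisting of independent centered variables. By (1) and (15),

$$\Pr\Big(\max_n|c_n(w)|>Ld^{-3/2}\Big)\le12d\,e^{-L/36}<0.02 .$$

(d) Consider the part of $\sum_n(u_n(z)-u_n(w))c_n(w)$ that is real-linear in $z-w$. Its modulus is at most $(\|\xi\|+\|\xi'\|)\|z-w\|$. Here $\xi$ and $\xi'$ are the coefficient vectors obtained by varying the row phase and the column phase in $u_n$. In type I,

$$\xi_j=\frac1d\sum_{n\ne0}\sum_kG_{j,j+n}\,\bar y_ky'_{k+n}\,\bar w_{j+n}\bar w_kw_{k+n}.$$

In type II,

$$\xi_j=\frac1d\sum_{n,k}G_{j,n-j}\,y_ky'_{n-k}\,\bar w_{n-j}w_kw_{n-k}.$$

A cancellation of phases occurs only if $k=j$ or, in type II, if $k=n-j$. In each of these cases one factor is $y_j$, $\bar y_j$ or $y'_j$. Flatness and Cauchy–Schwarz in $n$ bound the corresponding sum by $\sqrt L\,d^{-3/2}\|G_{j\cdot}\|$.

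Every other monomial occurs at most twice. By (15), $\mathbb E|\xi_j|^2\le6Ld^{-3}\|G_{j\cdot}\|^2$. The same computation applies to $\xi'$, with columns of $G$ in place of rows. Therefore

$$\mathbb E\big(\|\xi\|^2+\|\xi'\|^2\big)\le12h^2L/d^3 .$$

Combine (a)–(d) with (2) and Markov's inequality. There is a closed set $\mathcal G$ of phase vectors, of probability at least $1/2$, on which $F^*D_wY$ is flat and

$$\|u(w)\|\le Ch,\qquad \max_n|c_n(w)|\le Ld^{-3/2},$$

$$|W(w)-\mathbb EW|+\|\xi\|+\|\xi'\|\le ChLd^{-3/2}.$$

**Step 5: arbitrary phases.**

Let $F^*D_zY$ be flat. Let $w$ be a point of $\mathcal G$ nearest to $z$, and put $\rho(z)=\|z-w\|$. Write

$$W(z)-W(w)=\sum_n\big(u_n(z)-u_n(w)\big)c_n(w)+\sum_nu_n(z)\big(c_n(z)-c_n(w)\big).$$

The linear part of the first sum is at most $ChLd^{-3/2}\rho$. Its quadratic part is at most $h\max_n|c_n(w)|\,\rho^2$. By (13) and (14), the second sum is at most $(Ch+2h\rho)\cdot2Ld^{-3/2}\rho$. Thus

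$$|W(z)-\mathbb EW|\le ChLd^{-3/2}\big(1+\rho(z)^2\big).\tag{16}$$

A vector of uniform phases is a $\sqrt{2\pi}$-Lipschitz image of a standard Gaussian vector, through the normal distribution function. Gaussian concentration [19] states that the complement of the $u$-neighborhood of a set of measure at least $1/2$ has measure at most $e^{-u^2/2}$. For uniform $z$, it follows that $\Pr(\rho>u)\le e^{-u^2/(4\pi)}$, and hence

$$\mathbb E\,e^{\rho^2/(8\pi)}\le2 .\tag{17}$$

**Step 6: integration.**

For each $Y$, let $\mathbb E_Y$ denote expectation over $z$ with density $f(D_zY)/q(Y)$ relative to uniform phases. If $Y\sim q$ and $z$ is drawn in this way, then $D_zY\sim f$. Hence

$$\int f\,(Z-AZ)=\int q(Y)\;\mathbb E_Y\big[Z(D_zY)-AZ(Y)\big]\,d\sigma(Y).\tag{18}$$

The density of $z$ is at most $e^K/q(Y)$. For flat $Y$, Jensen's inequality and (17) give

$$\mathbb E_Y\,\rho^2\le C\big(K+\log_+(1/q(Y))\big).$$

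Let $\beta(Y)$ be the $\mathbb E_Y$-probability that $D_zY$ or $F^*D_zY$ is not flat. Flatness is $\mathbb T$-invariant, so $\beta(Y)=1$ whenever $Y$ is not flat. Use (16) when both matrices are flat and (12) otherwise. Summing over the $2m^2$ functions $W$,

$$\big|\mathbb E_Y[Z(D_zY)-AZ(Y)]\big|\le Cm^2h(Y)\Big(Ld^{-3/2}\big(K+\log_+\tfrac1{q(Y)}\big)+\beta(Y)\Big).$$

We have $\int q\log_+^2(1/q)\le1$. By hypothesis, $\int q\beta^2\le\int q\beta\le d^{-3}$. Insert the last display into (18), apply Cauchy–Schwarz, and use (10) with $h=C\sqrt m\,N(\psi)$. This yields

$$\Big|\int q\,\Delta\psi\Big|\le Cm^{5/2}LK\,d^{-1/2}\Big(\int q\,N(\psi)^2\Big)^{1/2}.\qquad\square$$
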